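# A Short Proof of the Learning Rates of Support Vector Machine Classifiers with Jacobi Polynomial Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a short proof of the learning rates of Sheng and Ye for $p$-norm support vector machine classifiers. The sample error is bounded by estimating one probability, for one random polynomial, in two ways. For $1\le p\le2$ this proves their theorem for every sample size, and for $1<p<2$ it also gives a better exponent. For $p>2$ we show that their rate is false with their parameters, and the same proof gives a corrected rate.

**Index Terms**—Support vector machine classification; Learning rate; Jacobi polynomials; Cesàro means.

## I. INTRODUCTION AND RESULTS

A support vector machine builds a classifier by minimizing a penalized convex loss over a reproducing kernel Hilbert space. A learning rate measures how fast the error of this classifier approaches the least possible error as the sample grows.

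Let $X=[-1,1]$, $Y=\{-1,1\}$, and let $z=\{(x_i,y_i)\}_{i=1}^m$ be drawn independently from a distribution $\rho$ on $X\times Y$. Put $f_\rho(x)=E[y\mid x]$. The misclassification error $\mathcal R(f)=\mathrm{Prob}\{f(x)\ne y\}$ is minimized by $f_c=\operatorname{sgn}f_\rho$, where $\operatorname{sgn}0=1$. For $p\ge1$ let
$$V(t)=(1-t)_+^p,\qquad \mathcal E(f)=E\,V(yf(x)),\qquad \mathcal E_z(f)=\frac1m\sum_{i=1}^mV(y_if(x_i)).$$
The projection $\pi f=\max(-1,\min(1,f))$ never increases the loss. Let $f^*:X\to[-1,1]$ minimize $\mathcal E$. For almost every $x$, the value $f^*(x)$ minimizes $Q_x(t)=E[V(yt)\mid x]$ over $t\in\mathbb R$. We write
$$g_f(x,y)=V(yf(x))-V(yf^*(x)),\qquad\text{so that}\qquad Eg_f=\mathcal E(f)-\mathcal E(f^*)\ge0.$$

The error analysis for these losses was developed in [2]. Polynomial kernels were treated in [3], [4] by Bernstein–Durrmeyer operators, and by Sheng and Ye [1] by de la Vallée Poussin means. The proof in [1] splits the sample error into two terms. One is handled by Bernstein's inequality, and the other by covering numbers and a uniform ratio inequality. The variance, approximation and comparison inequalities are quoted from other papers.

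The textbook treatment [5, Ch. 7] uses the same splitting. The shortest related argument we know is Mehta's net argument [6, Theorem 1]. It requires a loss that is exp-concave in the parameter, so it covers neither the hinge loss nor the projected losses used here.

Our proof needs no splitting, net or uniform deviation inequality. Call a polynomial *misleading* if it has large risk but small empirical risk. A polynomial drawn independently of the sample is very unlikely to be misleading. But if the algorithm fails, a whole ball of polynomials is misleading. Comparing these two statements bounds the probability of failure. We also prove the variance, approximation and comparison inequalities, each in a few lines.

The underlying ideas are known. Bounding the chance that a bad hypothesis looks good is the Occam argument of [7], and replacing counting by volume comes from PAC-Bayesian analysis [8], [9]. Lemma 2.2 is a classical multiplier argument [10]. The conclusion of Lemma 3.2 also follows from exp-concavity [6]; see also [11]. Inequality (10) is due to [12] and [2].

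We now fix the setting of [1]. The marginal distribution has density $w(x)$ proportional to $(1-x)^a(1+x)^b$, where $a,b>-1$ and $a+b>-1$. All norms $\|\cdot\|_\nu$ are those of $L_\nu=L_\nu(w\,dx)$. Let $p_k$ be the orthonormal polynomials, $\hat f(k)=\int fp_kw\,dx$, and $\mathcal P_N$ the polynomials of degree at most $N$. For $\beta>0$, the notation $D(\beta)f\in L_p$ means that some function $D(\beta)f$ in $L_p$ has coefficients $k^\beta\hat f(k)$.

Let $N\ge1$ and $K_N(x,t)=\sum_{k=0}^Np_k(x)p_k(t)$; our $N$ is the $2N$ of [1]. The hypothesis space is spanned by the functions $K_N(\cdot,t)$ at $N+1$ or more distinct nodes $t$, for example Gauss nodes. This space is $\mathcal P_N$ with the norm $\|\cdot\|_2$. Indeed, $K_N$ reproduces $\mathcal P_N$, and an element of $\mathcal P_N$ orthogonal to these functions vanishes at every node, so it is zero. The scheme is therefore
$$f_z=\arg\min_{f\in\mathcal P_N}\{\mathcal E_z(f)+\lambda\|f\|_2^2\}.\tag{1}$$

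The upper bounds use two classical facts about Jacobi polynomials. Fix an integer $r>\max(a,b)+\frac12$. First, the Cesàro means of order $r$ are uniformly bounded ([13, §9.41] together with [14]; see also [15]). That is, the sums $S_nf=\sum_{k\le n}\binom{n-k+r}{r}\hat f(k)p_k$ satisfy
$$\|S_nf\|_\nu\le C(n+1)^r\|f\|_\nu,\qquad 1\le\nu\le\infty.\tag{2}$$
Second, $\|p_k\|_\infty\le C(k+1)^r$ by [13, (4.3.3), (7.32.2)]. The Cauchy–Schwarz inequality then gives
$$\|f\|_\infty\le C_0N^{r+1}\|f\|_2,\qquad f\in\mathcal P_N.\tag{3}$$

The rates involve a variance exponent. This is a number $\alpha\in[0,1]$ such that, for some $B$,
$$Eg_f^2\le B\,(Eg_f)^\alpha\qquad\text{for all measurable } f:X\to[-1,1].\tag{4}$$
For $p>1$ every $\alpha\in[0,1]$ qualifies, by Lemma 3.2. For $p=1$ the value $\alpha=0$ always qualifies, and larger values are the usual noise conditions.

Throughout, $s=\min(p,2)$. The letters $C,c$ denote positive constants independent of $m,N,\lambda,\delta$, and $u\sim v$ means $cv\le u\le Cv$.

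**Theorem 1.1.** *Let $p\ge1$, $\beta>0$, $D(\beta)f^*\in L_p$ and $\alpha\in[0,1]$. If $p=1$, assume (4). For all $m,N\ge1$, $0<\lambda\le1$ and $0<\delta<1$, with confidence at least $1-\delta$,*
$$\mathcal E(\pi f_z)-\mathcal E(f^*)\le C\left[N^{-s\beta}+\lambda+\left(\frac{N\log(2N/\lambda)+\log(1/\delta)}{m}\right)^{1/(2-\alpha)}\right].\tag{5}$$
*In particular, let $\zeta=1/(2+s\beta(2-\alpha))$, $N\sim m^\zeta$ and $\lambda=\exp(-2m^\zeta)$. Then, with the same confidence and $\tilde c=C\log(2/\delta)$,*
$$\mathcal E(\pi f_z)-\mathcal E(f^*)\le\tilde c\,m^{-\theta},\qquad\theta=\frac{s\beta}{2+s\beta(2-\alpha)}.\tag{6}$$

**Theorem 1.2.** *Whenever (6) holds,*
$$\mathcal R(\operatorname{sgn}f_z)-\mathcal R(f_c)\le\begin{cases}\tilde c\,m^{-\theta},&p=1,\\ \sqrt{2\tilde c}\;m^{-\theta/2},&p>1.\end{cases}$$

The theorems of [1] assert these rates, for large $m$ and with confidence $1-2\delta$, with $\zeta$ and $\theta$ replaced by
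$$\zeta_0=\frac1{2+p\beta(2-\alpha_p)},\qquad\theta_0=p\beta\zeta_0.$$
Here $\alpha_p=\min(p/2,2/p)$ for $p>1$, and $\alpha_1\in[0,1]$. The main statement and several displays are damaged in our copy of [1]. We have taken the hypotheses and parameters from its Sections II–IV, where $\alpha_p$ serves as the variance exponent.

For $1\le p\le2$, the choice $\alpha=\alpha_p$ gives exactly the rates of [1]. For $1<p<2$, the choice $\alpha=1$ improves them. For $p>2$ the assertion of [1] cannot be proved, because of the following result.

**Theorem 1.3.** *Let $p>2$ and $\gamma>\beta>0$. There is a distribution with marginal density $w$ and $D(\beta)f^*\in L_\infty$ such that, for all $N\ge1$ and all $f\in\mathcal P_N$,*
$$\mathcal R(\operatorname{sgn}f)-\mathcal R(f_c)\ge cN^{-\gamma},\qquad\mathcal E(\pi f)-\mathcal E(f^*)\ge cN^{-2\gamma}.$$

If $N\sim m^{\zeta_0}$, then $m^{-\theta_0}\sim N^{-p\beta}$. Taking $\beta<\gamma<p\beta/2$, we see that both rates of [1] fail for every sample once $m$ is large.

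Other parameters often restore the exponent $\theta_0$. For $p>2$, take $\alpha=1$, $\lambda=1/m$ and $N\sim(m/\log m)^{1/(2\beta+1)}$ in (5). The resulting rate $(\log m/m)^{2\beta/(2\beta+1)}$ is faster than $m^{-\theta_0}$ whenever $2\beta(p-2)>p-4$. This covers all $\beta>0$ if $p\le4$, and all $p>2$ if $\beta\ge\frac12$. We do not claim the exponent $\theta_0$ in the remaining range.

## II. THE APPROXIMATION ERROR

As in [1], we compare $f_z$ with a de la Vallée Poussin mean of $f^*$. Fix a smooth $\eta:[0,\infty)\to[0,1]$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$.

**Proposition 2.1.** *If $D(\beta)f^*\in L_p$, the polynomial $q=\sum_k\eta(k/N)\widehat{f^*}(k)p_k\in\mathcal P_N$ satisfies*
$$\|q\|_2\le1,\qquad\|q\|_\infty\le C,\qquad Eg_q+Eg_q^2\le CN^{-s\beta}.$$

We need one summation by parts.

**Lemma 2.2.** *Let $h\in C^\infty[0,\infty)$ be a constant multiple of $u^{-\beta}$, possibly zero, for $u\ge1$. For $f\in L_\nu$, $1\le\nu\le\infty$, there is a function $T_{h,N}f$ with coefficients $h(k/N)\hat f(k)$ and $\|T_{h,N}f\|_\nu\le C\|f\|_\nu$.*

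*Proof.* Put $h_n=h(n/N)$ and $\Delta h_n=h_n-h_{n+1}$. The mean value theorem gives
$$|\Delta^{r+1}h_n|\le CN^{-r-1}(1+n/N)^{-\beta-r-1}.$$
By (2), the series $T_{h,N}f=\sum_{n\ge0}(\Delta^{r+1}h_n)S_nf$ converges absolutely in $L_\nu$, with norm at most
$$CN^{-1}\sum_{n\ge0}(1+n/N)^{-1-\beta}\|f\|_\nu\le C\|f\|_\nu.$$
Its $k$th coefficient is $\hat f(k)\sum_{n\ge k}\binom{n-k+r}{r}\Delta^{r+1}h_n=h_k\hat f(k)$. Here we applied $r+1$ times the identity $v_k=\sum_{n\ge k}\Delta v_n$, which holds when $v_n\to0$. ∎

*Proof of Proposition 2.1.* Since $|f^*|\le1$, Bessel's inequality gives $\|q\|_2\le1$, and the lemma with $h=\eta$ gives $\|q\|_\infty\le C$.

Now take $h(u)=u^{-\beta}(1-\eta(u))$, with $h(0)=0$. The functions $f^*-q$ and $N^{-\beta}T_{h,N}D(\beta)f^*$ have the same coefficients, so they are equal. Hence
$$\|q-f^*\|_s\le\|q-f^*\|_p\le CN^{-\beta}.\tag{7}$$

As $V$ is locally Lipschitz, $|g_q|\le C|q-f^*|\le C$, and so $g_q^2\le C|q-f^*|^s$. We also have
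$$E[g_q\mid x]=Q_x(q(x))-Q_x(f^*(x))\le C|q(x)-f^*(x)|^s.$$
For $p=1$ this is the Lipschitz bound. For $p>1$ it holds because $Q_x'$ vanishes at $f^*(x)$ and is Hölder continuous of order $s-1$ on bounded intervals, uniformly in $x$. Integrate both bounds and use (7). ∎

## III. SAMPLE ERROR

**Proposition 3.1.** *Under the assumptions of Theorem 1.1 there are constants $C_1,c>0$ such that, for every $\varepsilon\ge C_1(N^{-s\beta}+\lambda)$,*
$$\mathrm{Prob}\{\mathcal E(\pi f_z)-\mathcal E(f^*)>2\varepsilon\}\le\left(\frac{2N^{r+1}}{\lambda^2}\right)^{N+1}\exp(-cm\varepsilon^{2-\alpha}).$$

We first check that (4) is automatic when $p>1$.

**Lemma 3.2.** *If $p>1$, then (4) holds for every $\alpha\in[0,1]$, with a constant depending only on $p$.*

*Proof.* Since $Eg_f\le2^p$, it suffices to treat $\alpha=1$. Let $B=2^{p+1}(2p-1)/(p-1)$. Fix $x$ and put $G(t)=V(yt)-V(yf^*(x))$. For $|t|<1$ and $u=1-yt$ we have $G\le u^p\le2^p$, so
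$$(BG-G^2)''=pu^{p-2}\big[(p-1)(B-2G)-2pu^p\big]\ge0.$$
Thus the $C^1$ function $t\mapsto E[BG(t)-G(t)^2\mid x]$ is convex on $[-1,1]$. At $t=f^*(x)$ it has value $0$ and derivative $BQ_x'(f^*(x))=0$. It is therefore nonnegative on $[-1,1]$. Set $t=f(x)$ and integrate. ∎

*Proof of Proposition 3.1.* Let $q$ be as in Proposition 2.1, and let $L=p2^{p-1}$ be the Lipschitz constant of $V$ on $[-1,1]$. Choose $C_1$ so large that
$$Eg_q+Eg_q^2\le\varepsilon/2,\qquad(1+LC_0)\lambda\le\varepsilon/4.$$
Call $f\in\mathcal P_N$ *misleading* if
$$\mathcal E(\pi f)\ge\mathcal E(f^*)+\varepsilon\qquad\text{and}\qquad\mathcal E_z(\pi f)\le\mathcal E_z(q)+\varepsilon/4.$$
Draw $F$ uniformly from the Euclidean ball $\{f\in\mathcal P_N:\|f\|_2\le2/\lambda\}$, independently of $z$. We estimate the probability that $F$ is misleading in two ways.

*First condition on $F=f$.* Put $\mu=Eg_{\pi f}\le2^p$. We may assume $\mu\ge\varepsilon$, since otherwise $f$ is not misleading. The variable $\xi=g_{\pi f}-g_q$ is bounded by a constant, and its sample mean is $\mathcal E_z(\pi f)-\mathcal E_z(q)$. By (4), for a large enough constant $A$,
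$$E\xi\ge\mu/2,\qquad E\xi^2\le2B\mu^\alpha+\mu\le A\mu^\alpha,\qquad\mu^{1-\alpha}|\xi|\le A.$$
Take $t=\mu^{1-\alpha}/(8A)$. Since $e^{-v}\le1-v+v^2$ for $|v|\le1$,
$$Ee^{-t\xi}\le1-t\mu/2+t\mu/8\le e^{-3t\mu/8}.$$
By Markov's inequality, the sample mean of $\xi$ is at most $\mu/4$ with probability at most $e^{mt\mu/4}(Ee^{-t\xi})^m\le e^{-mt\mu/8}$. Hence, with $c=1/(64A)$,
$$\mathrm{Prob}\{F\text{ is misleading}\}\le\exp(-cm\varepsilon^{2-\alpha}).\tag{8}$$

*Now condition on $z$.* Comparing $f_z$ with $0$ and with $q$ in (1) gives
$$\|f_z\|_2\le1/\lambda,\qquad\mathcal E_z(\pi f_z)\le\mathcal E_z(f_z)\le\mathcal E_z(q)+\lambda.\tag{9}$$
So the ball of radius $\lambda N^{-r-1}$ about $f_z$ lies inside the ball from which $F$ is drawn. It contains $F$ with probability $(\lambda^2/(2N^{r+1}))^{N+1}$.

On this small ball, (3) shows that $\mathcal E(\pi f)$ and $\mathcal E_z(\pi f)$ differ from their values at $f_z$ by at most $LC_0\lambda$. If $\mathcal E(\pi f_z)-\mathcal E(f^*)>2\varepsilon$, every point of the small ball is therefore misleading. Thus
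$$\mathrm{Prob}\{F\text{ is misleading}\}\ge\left(\frac{\lambda^2}{2N^{r+1}}\right)^{N+1}\mathrm{Prob}\{\mathcal E(\pi f_z)-\mathcal E(f^*)>2\varepsilon\}.$$
Together with (8), this proves the proposition. ∎

The scheme enters only through (9), which also holds for the unsquared penalty $\lambda\|f\|_2$. Normalizing the kernel by a power of $N$ only rescales $\lambda$ by a power of $N$, which does not affect the rate (6).

## IV. ESTIMATE OF LEARNING RATES

*Proof of Theorem 1.1.* In Proposition 3.1 take
$$\varepsilon=C_1(N^{-s\beta}+\lambda)+\left(\frac{(N+1)\log(2N^{r+1}/\lambda^2)+\log(1/\delta)}{cm}\right)^{1/(2-\alpha)}.$$
The probability there is at most $\delta$, which gives (5).

For the stated parameters, $N^{-s\beta}+\lambda\le Cm^{-\theta}$ and $N\log(2N/\lambda)\le Cm^{2\zeta}$. Since $(1-2\zeta)/(2-\alpha)=\theta$, we obtain (6). ∎

*Proof of Theorem 1.2.* For measurable $f$, let $M=\{x:\operatorname{sgn}f(x)\ne f_c(x)\}$. Then
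$$\mathcal R(\operatorname{sgn}f)-\mathcal R(f_c)=\int_M|f_\rho|\,w\,dx.$$
On $M$ we have $ff_\rho\le0$, so Jensen's inequality gives $Q_x(f(x))\ge V(f(x)f_\rho(x))\ge1$.

If $p=1$, then $\min Q_x\le Q_x(f_c(x))=1-|f_\rho(x)|$. If $p>1$, then $V(t)\le e^{-pt}$ gives
$$\min Q_x\le\inf_tE[e^{-pyt}\mid x]=\sqrt{1-f_\rho(x)^2}\le1-\tfrac12f_\rho(x)^2.$$
Integrating over $M$, and using the Cauchy–Schwarz inequality when $p>1$, we get
$$\mathcal R(\operatorname{sgn}f)-\mathcal R(f_c)\le\begin{cases}Eg_f,&p=1,\\ \sqrt{2Eg_f},&p>1.\end{cases}\tag{10}$$
Apply this to $\pi f_z$, which has the same sign as $f_z$. ∎

This completes the proof of the learning rates. It remains to give the counterexample for $p>2$.

*Proof of Theorem 1.3.* Choose a noninteger $\kappa\in(\beta,\gamma)$, and then an integer $\ell\ge1$ with $((\ell+1)\kappa+1)/\ell\le\gamma$. Define
$$f^*(x)=x^{(\ell+1)\kappa}\sin(\pi x^{-\ell})\quad(x>0),\qquad f^*(x)=0\quad(x\le0).$$
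Then $|f^*|<1$. Let $\mathrm{Prob}(y=\pm1\mid x)$ be proportional to $(1\pm f^*(x))^{p-1}$. This gives $Q_x'(f^*(x))=0$, so $f^*$ is indeed the minimizer of $\mathcal E$. Moreover $f_\rho=\tanh((p-1)\operatorname{artanh}f^*)$. Hence $f_\rho$ has the sign of $f^*$, and $|f_\rho|\ge|f^*|$.

We check the smoothness hypothesis. For $x>0$ and each $i$,
$$|(f^*)^{(i)}(x)|\le C_ix^{(\ell+1)(\kappa-i)}.$$
Consider the increment of $(f^*)^{(\lfloor\kappa\rfloor)}$ over $[x,x+d]\subset[0,1]$. It is at most $Cd^{\kappa-\lfloor\kappa\rfloor}$: use the bound with $i=\lfloor\kappa\rfloor$ if $x^{\ell+1}\le d$, and with $i=\lfloor\kappa\rfloor+1$ otherwise. So $f^*$ lies in the Hölder class $C^\kappa[-1,1]$. By Jackson's theorem [16, Ch. 7], its uniform distance from $\mathcal P_n$ is $O((n+1)^{-\kappa})$.

Let $h(u)=u^\beta(\eta(u)-\eta(2u))$. The operator $T_{h,2^j}$ annihilates polynomials of degree at most $2^{j-2}$. Lemma 2.2 therefore gives $\|T_{h,2^j}f^*\|_\infty\le C2^{-j\kappa}$. It follows that $\sum_{j\ge1}2^{j\beta}T_{h,2^j}f^*$ converges uniformly. Its $k$th coefficient telescopes to $k^\beta\widehat{f^*}(k)$, so $D(\beta)f^*\in L_\infty$.

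Finally, $f^*$ alternates in sign on the intervals $I_j=((j+1)^{-1/\ell},j^{-1/\ell})$. The density $w$ is bounded below on $[0,2^{-1/\ell}]$. For $j\ge2$, the substitution $u=x^{-\ell}$ gives
$$\int_{I_j}|f_\rho|\,w\,dx\ge c\int_j^{j+1}u^{-1-((\ell+1)\kappa+1)/\ell}\,|\sin\pi u|\,du\ge cj^{-1-\gamma}.$$
Let $f\in\mathcal P_N$. Either $f=0$ or $f$ has at most $N$ zeros. So $\operatorname{sgn}f$ is constant on at least $N$ of the $2N$ sets $I_{2i}\cup I_{2i+1}$, $1\le i\le2N$. In each such set it disagrees with $f_c$ on one of the two intervals. Therefore
$$\mathcal R(\operatorname{sgn}f)-\mathcal R(f_c)\ge cN(4N+1)^{-1-\gamma}\ge cN^{-\gamma}.$$
The bound on the excess risk follows by applying (10) to the projection of $f$. ∎
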